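# Making the Cut: A Classification of Doubly Robust Player Evaluation Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player can be evaluated by asking how attempts would have turned out had they been reassigned. Direct standardization, indirect standardization and random replacement are three such schemes, and each has a doubly robust estimator. We ask which other schemes do, allowing any outcome model that is locally variation independent of the propensity score. We prove that a metric is doubly robust exactly when its weights solve a full system of linear balancing equations. No smoothness is assumed, and the necessity statement covers all estimators. With five or more players, the doubly robust rules that treat players symmetrically form three explicit families. One family contains a path from random replacement to indirect standardization, which selects a player with propensity score $\pi$ in proportion to $\pi/(\pi+t)$. For $t>0$ this metric needs no positivity assumption, and we estimate it efficiently using a ridge regression. Finally, a leaderboard can have both bounded weights and doubly robust head-to-head comparisons if and only if there are at most three players. With four or more, only direct standardization gives doubly robust comparisons.

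## 1 Introduction

A kicker's success rate reflects both skill and the difficulty of the kicks attempted, much as a hospital's outcomes reflect both its care and its patients. Susmann and D'Alessandro (2026) separate the two by defining evaluation metrics through hypothetical reassignments of attempts to players. Their framework admits any reassignment rule, and they develop three.

Each of the three has a drawback. Direct standardization supports a leaderboard, but requires every player to have some chance of taking every attempt (positivity). Performance above random replacement has an easily explained baseline, but also requires positivity. Indirect standardization avoids positivity, but its baseline is dominated by whoever usually takes the attempt, possibly the focal player. All three have doubly robust estimators, which are consistent when either the attempt assignment model or an outcome model is correct.

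It is natural to look for better rules, and to ask which of them remain doubly robust. Rules that avoid positivity do so by adapting to the propensity score, and this dependence usually destroys double robustness. Indirect standardization escapes because it uses a different outcome model, namely the regression of the outcome on the attempt characteristics alone. Another rule might likewise be rescued by an outcome model that nobody has written down. A satisfactory answer must therefore range over outcome models as well as estimators, and we give such an answer here.

**Prior work.** Robins and Rotnitzky (2001), Chernozhukov et al. (2022) and Ying (2024) give conditions for double robustness of estimating functions under a given parametrization. Chen (2007) showed, for odds ratios, that the parametrization matters. Rotnitzky, Smucler and Robins (2021) characterize the parameters whose one-step estimator has bias equal to the mean of a product of two scalar nuisance errors. They take the product form as their premise. The sufficiency half of our Theorem 1 is a vector version of their calculation, while the necessity half derives the product form from the existence of an estimator. Its first step is a mixture argument of the kind used by Robins and Ritov (1997) and Balakrishnan, Kennedy and Wasserman (2023).

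For interventions that depend on the propensity score, the closest work is Wen, Marcus and Young (2023). They give sufficient conditions, which cover rules affine in the propensity score, and note that these are not necessary. Kennedy (2019) observed that incremental interventions are not doubly robust in the usual nuisance functions. Susmann et al. (2025) treat direct and indirect standardization. McClean et al. (2025) formalize when metrics can be used for ranking, and Li and Li (2019) introduce overlap weights for comparing many treatments.

**Contributions.** We give a necessary and sufficient condition for a metric to be doubly robust under some outcome model (Theorem 1). We solve this condition for binary interventions (Corollary 1), for symmetric replacement rules (Theorem 2), and for leaderboards (Theorem 3). The classification yields a replacement metric that is, to our knowledge, new, and we construct an efficient estimator for it (Theorem 4). All proofs are in the appendix.

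## 2 Causal Evaluation Metrics

We observe $n$ independent attempts $Z=(X,A,Y)\sim\mathsf P$, with characteristics $X\in[0,1]^d$, player $A\in\{1,\dots,m\}$ and outcome $Y\in\{0,1\}$. Here $d\ge1$ and $m\ge2$. Write

$$\pi_b(X)=\mathsf P(A=b\mid X),\qquad \mu_b(X)=\mathsf E[Y\mid A=b,X],\qquad \nu_b(X)=\pi_b(X)\mu_b(X),$$

and $\mathsf P(a)=\mathsf P(A=a)$. The pair $\theta_{\mathsf P}(X)=(\pi(X),\nu(X))$ determines the law of $(A,Y)$ given $X$. Until Section 4, we consider all laws for which it lies in

$$\Theta=\{(p,\nu):p\in\Delta,\ 0<\nu_b<p_b\text{ for all }b\},$$

where $\Delta$ is the open probability simplex. Convex combinations in $\Theta$ correspond to mixtures of laws. For a generic point we write $u_b=\nu_b/p_b$. The standard basis vectors are $e_b$, and $\mathbf 1$ is their sum. A function on $\Delta$ is *linear* if it equals $c^\top p$ for some $c$, which includes the constants.

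We study metrics of the form

$$\Psi_F(\mathsf P)=\mathsf E[F(\theta_{\mathsf P}(X))],$$

with $F$ bounded and measurable. When $F(p,\nu)=w(p)^\top\nu$, we call $w$ the *weights*, since then $\Psi_F=\mathsf E[w_A(\pi(X))Y]$. Bounded weights protect a metric against small propensity scores.

A *rule* $g$ maps each $p\in\Delta$ measurably to a probability vector $g(p)$. Draw a replacement player $A^*$ from $g(\pi(X))$, using independent randomization. Under conditional exchangeability,

$$\psi_a^g=\mathsf E[Y(A^*)\mid A=a]=\frac{\Psi_F}{\mathsf P(a)},\qquad F(p,\nu)=p_a\sum_b g_b(p)u_b. \tag{1}$$

Sample averages estimate $\mathsf P(a)$ and $\mathsf E[Y\mid A=a]$ without any modeling. We therefore call $\psi_a^g$ doubly robust when its numerator is. The running examples are as follows.

- **Direct standardization.** Here $F=u_a$.
- **Indirect standardization.** This is (1) with $g(p)=p$.
- **Performance above random replacement.** The baseline is (1) with $g(p)=\mathbf 1/m$.

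To range over outcome models, we identify each possible value of an outcome nuisance with the set of conditional laws that have that value.

**Definition 1 (Outcome model).** An outcome model is a family $\mathcal L$ of subsets of $\Theta$ that covers $\Theta$, such that $\{p:(p,\nu)\in L\text{ for some }\nu\}$ is open in $\Delta$ for every $L\in\mathcal L$.

For example, modeling $\mu$ corresponds to the level sets of $u$, and modeling $\mathsf E[Y\mid X]$ corresponds to the level sets of $\mathbf 1^\top\nu$. The openness condition is local variation independence: the propensity score can move slightly while the outcome nuisance stays fixed. Without some such condition, an outcome model could contain the propensity score itself.

Given working functions $\pi':[0,1]^d\to\Delta$ and $L':[0,1]^d\to\mathcal L$, the laws under which at least one is correct form the union model

$$\mathcal U(\pi',L')=\{\mathsf P:\pi(X)=\pi'(X)\text{ a.s.}\}\cup\{\mathsf P:\theta_{\mathsf P}(X)\in L'(X)\text{ a.s.}\}.$$

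**Definition 2 (Double robustness).** The metric $\Psi_F$ is doubly robust if there is an outcome model with the following property. For all measurable working functions $\pi',L'$ taking finitely many values, some sequence of estimators is consistent for $\Psi_F$ uniformly over $\mathcal U(\pi',L')$.

The estimators may use the working functions in any way. Uniformity is essential, because pointwise consistency is possible without using them at all. The usual doubly robust estimators are sample means of bounded functions in this setting, so they satisfy the definition. Restricting to finitely many values avoids integrability conditions and strengthens our negative results.

## 3 Robustness Theory

### 3.1 A General Criterion

The weights for direct standardization solve $p_aw_a=1$ and $p_bw_b=0$ for $b\ne a$. This is a system of $m$ linear equations whose coefficients and right-hand sides are linear in $p$. Our first result shows that such balancing equations are the only source of double robustness.

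**Theorem 1 (Characterization).** *The metric $\Psi_F$ is doubly robust if and only if both of the following hold.*

*(i) $F(p,\nu)=k(p)+w(p)^\top\nu$ for some functions $k$ and $w$.*

*(ii) For every $p_0\in\Delta$ and $\nu_0\in\mathbb R^m$, there are a matrix $S$ and a vector $c$ such that $Sp_0=\nu_0$ and*

$$k(p)+w(p)^\top Sp=c^\top p\qquad\text{for all }p\in\Delta. \tag{2}$$

*In that case $k$ and $w$ are rational and real analytic on $\Delta$. The sets $L_S=\{(p,\nu)\in\Theta:\nu=Sp\}$, over solutions of (2), form an outcome model. For working values $\pi'$ and $(S,c)$, which may depend on $X$,*

$$\mathsf E\big[c_A+w(\pi')^\top(Ye_A-Se_A)\mid X\big]-F(\pi,\nu)=\{w(\pi')-w(\pi)\}^\top(\nu-S\pi). \tag{3}$$

Thus consistency in the union model, by any method and at any rate, already implies an estimating function with exact product bias. Weights that are not rational, such as those produced by hard trimming, cannot be rescued by any outcome model. By (i), neither can a replacement level defined as a quantile of the players' conditional success rates.

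When $k=0$, let $\mathcal S(w)$ be the vector space of matrices $S$ for which $w(p)^\top Sp$ is linear. The criterion becomes

$$\{Sp:S\in\mathcal S(w)\}=\mathbb R^m\qquad\text{for every }p\in\Delta. \tag{4}$$

For a binary treatment it can be solved at once.

**Corollary 1 (Binary interventions).** *Let $m=2$ and $q:(0,1)\to[0,1]$ be measurable. The mean $\mathsf E[q(\pi_1)\mu_1+\{1-q(\pi_1)\}\mu_2]$ is doubly robust if and only if*

$$q(x)=x+x(1-x)\frac{\ell(x)}{Q(x)}$$

*for polynomials with $\deg\ell\le1$ and $\deg Q\le2$, where $Q$ has no zero in $(0,1)$.*

Affine rules have $Q=x(1-x)$. The incremental intervention that multiplies the odds by $\delta$ has $\ell=\delta-1$ and $Q=\delta x+1-x$, so it is doubly robust after a change of outcome model. That special case can also be read from Proposition 3 of Rotnitzky, Smucler and Robins (2021).

### 3.2 Replacement Rules

A league baseline should not depend on the players' labels. Call $g$ *symmetric* if $g(\sigma p)=\sigma g(p)$ for every permutation matrix $\sigma$. For real $\lambda$ and $t$, define

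$$M_\lambda=\lambda I+\frac{1-\lambda}{m}\mathbf 1\mathbf 1^\top,\qquad z^t_b(p)=\frac{(p_b+t)^{-1}}{\sum_j(p_j+t)^{-1}}.$$

**Theorem 2 (Symmetric rules).** *Let $m\ge5$, fix a player $a$, and let $g$ be a symmetric rule. Then $\psi_a^g$ is doubly robust if and only if $g$ is continuous and, for some real constants $\lambda$ and $t$, has one of the forms*

$$\text{(I)}\ \ g(p)=M_\lambda p,\qquad \text{(II)}\ \ g_b(p)\propto p_b\,(M_\lambda p)_b,\qquad \text{(III)}\ \ g_b(p)\propto p_b\,(M_\lambda z^t(p))_b,$$

*with (III) required wherever $z^t(p)$ is defined. In families (II) and (III), a single outcome model serves every focal player.*

The constants are restricted only by the requirement that $g$ be a continuous rule. For instance, all $\lambda\in[0,1]$ and $t\ge0$ are allowed. The list is simpler when each player's chance of selection is proportional to a score of their own propensity.

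**Corollary 2 (Score rules).** *Let $m\ge5$ and $g_b(p)\propto s(p_b)$, with $s>0$ on $(0,1)$. Then $\psi_a^g$ is doubly robust if and only if $s(x)$ equals $\ell(x)$, $x\ell(x)$ or $x/\ell(x)$ for an affine function $\ell$ that is positive on $(0,1)$.*

An obvious way to connect random replacement with indirect standardization is $s(x)=x^\gamma$. This is doubly robust only for $\gamma\in\{0,1,2\}$. Mixing the two rules, as in (I), preserves double robustness but leaves the weights unbounded. Corollary 2 supplies another path:

$$g^t_b(p)\propto\frac{p_b}{p_b+t},\qquad t>0. \tag{5}$$

We call (5) the *credibility rule*, after the factors of the same form in Bühlmann (1967). Players whose propensity is well above $t$ are selected with nearly equal probability, and players who never take the attempt are never selected. The rule tends to random replacement as $t\to0$ and to indirect standardization as $t\to\infty$.

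Among doubly robust score rules with bounded weights, only the credibility rules can approach random replacement. Indeed, the others have $s=x\ell$, or $s=x/\ell$ with $\ell$ nonincreasing, and all of these satisfy $s(2/5)\ge\tfrac32s(1/5)$.

### 3.3 Leaderboards

Following McClean et al. (2025), call metrics $\Psi_{F_1},\dots,\Psi_{F_m}$ *comparable* if $F_a-F_b$ always has the same sign (positive, zero or negative) as $u_a-u_b$. A player who is better on every type of attempt is then ranked higher. Direct standardization is comparable but has unbounded weights, and indirect standardization has bounded weights but is not comparable. The next result determines whether both properties can be combined with double robustness.

**Theorem 3 (Leaderboards).**

*(a) Let $m\ge4$ and let the metrics be comparable. All differences $\Psi_{F_a}-\Psi_{F_b}$ are doubly robust, each with an outcome model of its own, if and only if*

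$$F_a-F_b=(\omega^\top p)(u_a-u_b)\qquad\text{for all }a,b,$$

*for one nonzero vector $\omega\ge0$. Every difference between two players then has unbounded weights.*

*(b) Let $h(p)=(\sum_j1/p_j)^{-1}$ and $F_a=h(p)\big(u_a-m^{-1}\sum_ju_j\big)$. For every $m\ge2$, these metrics are comparable, have bounded weights, and are each doubly robust. Their differences are doubly robust if and only if $m\le3$.*

Up to scale, the differences in (a) come from direct standardization to the league's attempts, with those of player $j$ given weight $\omega_j$. Appendix A shows that the conclusion is unchanged if we ask only to recover the *sign* of each difference. Dividing the metrics by a common positive normalizer therefore does not help.

Part (b) is performance above random replacement in the overlap population of Li and Li (2019). It shows that double robustness need not survive subtraction, because two outcome models taken together can constrain the propensity score.

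## 4 Estimation

We now estimate the credibility metric $\psi_a^t$, defined by (1) and (5), for fixed $t>0$. In this section $\mathsf P$ is any law with $\mathsf P(a)>0$, and propensity scores may be zero. We have $g^t_b(p)=p_br_b(p)$, where

$$r_b(p)=\frac{(p_b+t)^{-1}}{\sum_jp_j/(p_j+t)}\le\frac{1+t}{t}$$

on the closed simplex. Let $G(X)=r(\pi(X))^\top\nu(X)$ be the replacement success rate. The appropriate outcome nuisance shrinks each player toward it:

$$f_b(X)=\frac{\nu_b(X)+tG(X)}{\pi_b(X)+t}\in[0,1].$$

Write $\bar f=m^{-1}\sum_bf_b$. Appendix D shows that $\bar f=G$ and that $f$ minimizes

$$\mathsf E\Big[\{Y-f_A(X)\}^2+t\sum_b\{f_b(X)-\bar f(X)\}^2\Big]. \tag{6}$$

Hence $f$ can be learned by ridge regression, without estimating a propensity score. Moreover, $\psi_a^t=\mathsf E[\bar f(X)\mid A=a]$, which is the random replacement formula with $f$ in place of $\mu$.

For working functions $\pi'$ with values in the closed simplex and $f'$ with values in $[0,1]^m$, define

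$$\varphi(Z;\pi',f')=\mathsf 1(A=a)\bar f'+\pi'_a\Big[r_A(\pi')(Y-f'_A)-t\sum_br_b(\pi')(f'_b-\bar f')\Big],$$

with all functions evaluated at $X$. We use cross-fitting (Chernozhukov et al., 2018). Split the data into a fixed number of folds of nearly equal size. Let $\hat\pi_{(i)}$ and $\hat f_{(i)}$ take values in the same ranges and be trained outside the fold containing observation $i$. Set

$$\hat\psi_a^t=\frac{\sum_i\varphi(Z_i;\hat\pi_{(i)},\hat f_{(i)})}{\sum_i\mathsf 1(A_i=a)}.$$

**Theorem 4 (Consistency and asymptotic normality).** *For all working functions,*

$$\mathsf E[\varphi(Z;\pi',f')]-\mathsf P(a)\psi_a^t=\mathsf E\Big[(\pi'_a-\pi_a)(\bar f-\bar f')-\pi'_a\sum_br_b(\pi')(\pi'_b-\pi_b)(f_b-f'_b)\Big]. \tag{7}$$

*The efficient influence function in the nonparametric model is*

$$\mathsf D(Z)=\frac{\varphi(Z;\pi,f)-\mathsf 1(A=a)\psi_a^t}{\mathsf P(a)}.$$

*Let $\|\cdot\|$ be the $L_2(\mathsf P)$ norm. If in each fold either $\|\hat\pi-\pi\|$ or $\|\hat f-f\|$ is $o_{\mathsf P}(1)$, then $\hat\psi_a^t$ is consistent. If both are $o_{\mathsf P}(1)$ and their product is $o_{\mathsf P}(n^{-1/2})$, then*

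$$\sqrt n(\hat\psi_a^t-\psi_a^t)\rightsquigarrow N\big(0,\mathsf E[\mathsf D(Z)^2]\big).$$

## 5 Discussion

Reassignment rules form an infinite-dimensional class, but double robustness reduces the symmetric ones to three families with at most two parameters. For comparing a player with a baseline, the credibility rule retains double robustness and removes the need for positivity. For comparing four or more players with one another, the analyst must choose between bounded weights and double robustness.

Our results have several limits. One of the two nuisances is always the propensity score, so parametrizations in which both involve the outcome, as in Chen (2007), are not covered. For $m\le4$, criterion (4) still applies, but we have not listed the symmetric rules that satisfy it. A metric that is not doubly robust may still be estimated efficiently when the propensity score is learned fast enough. Finally, $f$ depends on both $\pi$ and $\mu$, as $\mathsf E[Y\mid X]$ does, and whether it is easier to model than $\mu$ will depend on the application.

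## Appendix A: Characterization

**Lemma 1.** *Suppose $\Psi_F$ is doubly robust with outcome model $\mathcal L$. Let $\theta^*=\sum_j\alpha_j\theta^j$ be a finite convex combination in $\Theta$. If the $\theta^j$ share the same $p$, or all lie in one $L\in\mathcal L$, then $F(\theta^*)=\sum_j\alpha_jF(\theta^j)$.*

*Proof.* Put $v_0=F(\theta^*)$ and $v_1=\sum_j\alpha_jF(\theta^j)$. Take $X$ uniform, and let $\mathsf P_*$ have conditional law $\theta^*$ everywhere. Divide the cube into $n^3$ cells of equal volume. Label the cells independently, using label $j$ with probability $\alpha_j$. For a labeling $\xi$, let $\mathsf P_\xi$ have conditional law $\theta^j$ on the cells labeled $j$.

Let $\pi'$ be constant and equal to the propensity vector of $\theta^*$. In the first case, $\pi'$ is correct for all these laws. In the second, it is correct for $\mathsf P_*$, and $L'\equiv L$ is correct for every $\mathsf P_\xi$. Either way, all the laws lie in one union model.

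Average $\mathsf P_\xi^n$ over $\xi$. Given covariates in distinct cells, the pairs $(A_i,Y_i)$ are then independent with law $\theta^*$. The average is therefore within total variation distance $1/n$ of $\mathsf P_*^n$. Also $\Psi_F(\mathsf P_*)=v_0$, while $\Psi_F(\mathsf P_\xi)\to v_1$ in probability. A uniformly consistent estimator must converge to both values, so $v_0=v_1$. ∎

**Remark (Signs).** Suppose $F$ takes both signs. Weaken Definition 2 to ask only that, for each $\varepsilon>0$, the sign of $\Psi_F$ be recovered with probability tending to one, uniformly over laws in the union model with $|\Psi_F|\ge\varepsilon$. Lemma 1 still holds.

To see this, suppose $v_0\ne v_1$, and choose $\theta^\dagger\in\Theta$ and $\rho\in(0,1]$ with $\rho(v_0+v_1)/2+(1-\rho)F(\theta^\dagger)=0$. Run the construction on a set of volume $\rho$. Elsewhere use $\theta^\dagger$, with both working functions correct. The two limiting values are now $\pm\rho(v_0-v_1)/2$, which is a contradiction. The necessity proof below uses only Lemma 1, so it applies under this weaker requirement too.

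**Proof of Theorem 1.** *Necessity.* The first case of Lemma 1 says that $F(p,\cdot)$ is affine, which is (i).

Fix $p_0\in\Delta$. Call $S$ a *local solution* if (2) holds near $p_0$ for some $c$. Affine combinations of local solutions are local solutions.

Take any $\theta_0=(p_0,\nu_0)\in\Theta$ and a set $L\in\mathcal L$ containing it. By openness, for small $\epsilon>0$ there are points $\theta^j=(p^j,\nu^j)\in L$ with $p^j=(1-\epsilon)p_0+\epsilon e_j$, for $j=1,\dots,m$. The $p^j$ form a basis, and their convex hull $H$ is a neighborhood of $p_0$ in $\Delta$. Define $S_0$ and $c_0$ by $S_0p^j=\nu^j$ and $c_0^\top p^j=F(\theta^j)$. Lemma 1 gives $F(q,S_0q)=c_0^\top q$ for $q\in H$, so $S_0$ is a local solution.

For $p$ near $p_0$, put $q=2p-p_0\in H$. The midpoint of $\theta_0$ and $(q,S_0q)$ is also a convex combination of points of $L$. Hence

$$F\big(p,\tfrac12\nu_0+\tfrac12S_0q\big)=\tfrac12F(\theta_0)+\tfrac12c_0^\top q.$$

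This says that $S_1=S_0+\tfrac12(\nu_0-S_0p_0)\mathbf 1^\top$ is a local solution. Then $2S_1-S_0$ is a local solution mapping $p_0$ to $\nu_0$. The possible $\nu_0$ fill an open set, so affine combinations give a local solution for every $\nu_0\in\mathbb R^m$.

Choose local solutions $S^{(0)},\dots,S^{(m)}$ mapping $p_0$ to $0,e_1,\dots,e_m$. Near $p_0$,

$$w(p)^\top(S^{(b)}-S^{(0)})p=(c^{(b)}-c^{(0)})^\top p,\qquad b=1,\dots,m.$$

The matrix of this linear system for $w(p)$ is the identity at $p_0$. By Cramer's rule, $w$ is rational and analytic near $p_0$, and by (2) so is $k$. Since $p_0$ was arbitrary, both are analytic on the connected set $\Delta$. The identity theorem extends each local identity to all of $\Delta$. This proves (ii) and rationality.

*Sufficiency.* By (ii), the sets $L_S$ cover $\Theta$. Their projections $\{p:0<(Sp)_b<p_b\text{ for all }b\}$ are open. The conditional expectation in (3) equals $c^\top\pi+w(\pi')^\top(\nu-S\pi)$, whereas (i) and (2) give $F(\pi,\nu)=c^\top\pi+w(\pi)^\top(\nu-S\pi)$. Subtracting proves (3). The estimating function is thus unbiased throughout the union model. It is bounded when the working functions take finitely many values, so its sample mean is uniformly consistent. ∎

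**Proof of Corollary 1.** Put $x=p_1$ and write $q=x+x(1-x)\rho(x)$. The weights are $w=\mathbf 1+\rho\,(p_2,-p_1)^\top$, so

$$w^\top Sp=\mathbf 1^\top Sp+\rho Q_S,\qquad Q_S=p_2(Sp)_1-p_1(Sp)_2.$$

As $S$ varies, $Q_S$ ranges over all polynomials in $x$ of degree at most two. We have $I\in\mathcal S(w)$, and $Sp$ is linearly independent of $p$ exactly when $Q_S(x)\ne0$. Thus (4) holds if and only if, for each $x_0$, there is such a polynomial $Q$ with $Q(x_0)\ne0$ and $\rho Q$ affine.

The stated form therefore suffices. Conversely, (4) gives $\rho=\ell/Q$ with the stated degrees. Since $\rho=w_1-w_2$ is continuous, $Q$ has no zero in $(0,1)$ once common factors are canceled. ∎

## Appendix B: Replacement Rules

Write $r_b=g_b/p_b$ and $R=\sum_br_b>0$. Then $r^\top p=1$, and the weights in (1) are $w=p_ar$. Forms (II) and (III) say that $r/R$ equals $M_\lambda p$ and $M_\lambda z^t(p)$, respectively.

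**Proof of Theorem 2.** *Necessity.* By Theorem 1, $r$ is continuous. Fix $b\ne a$. Criterion (4) at $p=\mathbf 1/m$ provides $S\in\mathcal S(w)$ with $S\mathbf 1=e_b$. By symmetry, $\sigma^\top S\sigma$ has the same two properties whenever $\sigma$ fixes $a$ and $b$. After averaging, we may assume that $S$ is invariant under these permutations.

An invariant matrix is a linear combination of $I$ and the nine matrices $xy^\top$ with $x,y\in\{e_a,e_b,\mathbf 1\}$. We can therefore write

$$S=e_b(\alpha e_b+\beta\mathbf 1+\gamma e_a)^\top-(\delta\mathbf 1+\epsilon e_a)e_b^\top+S',$$

where $S'$ involves only $I$, $e_a$ and $\mathbf 1$. The condition $S\mathbf 1=e_b$ gives

$$\alpha+m\beta+\gamma=1. \tag{8}$$

The linear function $p_ar^\top Sp$ is also invariant, so it equals $\zeta p_b$ plus an affine function of $p_a$, for some constant $\zeta$. Dividing by $p_a$ yields

$$r_b(\alpha p_b+\beta+\gamma p_a)-p_bT_a=K_a,\qquad T_a=\delta R+\epsilon r_a+\zeta/p_a, \tag{9}$$

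where $K_a$ is a fixed function of $(p_a,r_a,R)$. By symmetry, (9) holds with the same constants for all ordered pairs $a\ne b$. Differencing in both indices gives, for distinct $a,a',b,b'$,

$$\gamma(p_a-p_{a'})(r_b-r_{b'})=(T_a-T_{a'})(p_b-p_{b'}). \tag{10}$$

We work at points $p$ with distinct coordinates. The resulting formulas extend by continuity.

*Case 1: $\gamma\ne0$.* Because $m\ge5$, any three indices leave two others to serve as $a,a'$ in (10). Hence any three of the points $(p_b,r_b)$ are collinear, and $r_b=U+Bp_b$ for all $b$, with $U$ and $B$ depending on $p$. Now (10) reads

$$(\epsilon-\gamma)B=\frac{\zeta}{p_ap_{a'}}\qquad\text{for all }a\ne a',$$

which forces $\zeta=0$. If $B$ vanishes identically, then $r=\mathbf 1$, which is (I) with $\lambda=1$.

Otherwise $\epsilon=\gamma$. By (9), the polynomial

$$x\mapsto(U+Bx)(\alpha x+\beta+\gamma p_a)-xT_a-K_a$$

has degree at most two and has $m-1$ distinct roots, so it is zero. Its quadratic coefficient gives $\alpha=0$. Its linear coefficient then gives $\beta B-\gamma U-\delta R=0$. Using $R=mU+B$ and (8), we obtain $B=\lambda R$ with $\lambda=\gamma+m\delta$. Thus $r/R=M_\lambda p$, which is (II).

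*Case 2: $\gamma=0$ and $\epsilon\ne0$.* By (10), $T_a$ does not depend on $a$. Hence $r_a=U+\kappa/p_a$, where $\kappa=-\zeta/\epsilon$ and $U$ is common to all players. The identity $r^\top p=1$ gives $U=1-m\kappa$. This is (I) with $\lambda=1-m\kappa$.

*Case 3: $\gamma=\epsilon=0$.* Again $T_a$ does not depend on $a$, so $\zeta=0$. By (9), $r_b(\alpha p_b+\beta)-\delta Rp_b$ is the same for every $b$.

If $\alpha=0$, then $\beta=1/m$ by (8), and summing over $b$ gives (II) with $\lambda=m\delta$. If $\alpha\ne0$, put

$$t=\beta/\alpha,\qquad \lambda=1-m\delta/\alpha,\qquad y_b=r_b/R-\delta/\alpha.$$

Then $y_b(p_b+t)$ does not depend on $b$, and $\sum_by_b=\lambda$. Hence $y=\lambda z^t(p)$ wherever $z^t(p)$ is defined, which is (III).

*Sufficiency.* We verify (4). In family (I), put $\kappa=(1-\lambda)/m$, so that $w_b=p_a(\lambda+\kappa/p_b)$. The functions

$$w_a=\lambda p_a+\kappa,\qquad p_b(w_b-w_a)=\kappa(p_a-p_b)$$

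are linear. Thus $\mathcal S(w)$ contains $e_a\mathbf 1^\top$ and $(e_b-e_a)e_b^\top$ for $b\ne a$. These matrices map $p$ to a basis.

For the other two families, note that $I\in\mathcal S(w)$ and $r^\top p\ne0$. It therefore suffices to find matrices with $r^\top Sp\equiv0$ whose images $Sp$ fill $r(p)^\perp$ at every $p$. The matrices below do not depend on $a$, which proves the last claim of the theorem.

In family (II), take $S=\Omega M_\lambda$ with $\Omega$ skew-symmetric. The vectors $\Omega M_\lambda p$ fill $(M_\lambda p)^\perp=r^\perp$.

In family (III), we may assume $\lambda\ne0$, since $\lambda=0$ also belongs to (II). Put $x=p+t\mathbf 1$ and $z=M_\lambda^{-1}r/R$. The vector $z$ is continuous, sums to one, and equals $z^t(p)$ on a dense set. Hence $z_bx_b$ is independent of $b$ throughout $\Delta$.

At most one coordinate of $x$ vanishes at any point. Indeed, if $x_b$ is the only zero coordinate, then $z=e_b$. Such points are dense in $\{p\in\Delta:x_b=0\}$, so $z=e_b$ on that whole set. These sets are therefore disjoint for different $b$.

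For $v\perp\mathbf 1$, take $S_v=M_\lambda^{-1}\operatorname{diag}(v)(I+t\mathbf 1\mathbf 1^\top)$. Then $r^\top S_vp=R\sum_bv_bz_bx_b=0$. The map $v\mapsto S_vp$ is injective on $\mathbf 1^\perp$, because at most one $x_b$ is zero. Its image has dimension $m-1$ and so equals $r^\perp$. ∎

**Proof of Corollary 2.** The three scores give (I), (II), and (III) with $\lambda\in\{0,1\}$, respectively, so they are sufficient.

Conversely, under a score rule $r_1/r_2$ depends only on $(p_1,p_2)$. In family (III), with $\kappa=(1-\lambda)/m$ and $W=\sum_j(p_j+t)^{-1}$,

$$\frac{r_1}{r_2}=\frac{\lambda/(p_1+t)+\kappa W}{\lambda/(p_2+t)+\kappa W}.$$

We can vary $W$ while holding $p_1\ne p_2$ fixed, and this changes the ratio unless $\lambda\kappa=0$. So $\lambda\in\{0,1\}$ in this family.

In every remaining case, $s(x)/s(x')$ agrees with the corresponding ratio for one of the stated scores whenever $x+x'<1$. Comparing any two arguments with a small third one determines $s$ up to a constant factor. ∎

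## Appendix C: Leaderboards

**Proof of Theorem 3(a).** The stated difference has weights $w=(\omega^\top p)(e_a/p_a-e_b/p_b)$. Every diagonal matrix belongs to $\mathcal S(w)$, so (4) holds. The ratio $\omega^\top p/p_a$ is bounded only if $\omega$ is a multiple of $e_a$, which cannot hold for both $a$ and $b$.

Conversely, suppose all differences are doubly robust. For fixed $p$, Theorem 1 makes $F_a-F_b$ affine in $u$. Comparability then gives $F_a-F_b=h_{ab}(p)(u_a-u_b)$, with $h_{ab}=h_{ba}>0$. The differences around any three players sum to zero. Comparing coefficients of $u$ shows that all the $h_{ab}$ equal one function $h$.

Fix $p_0$ and a pair $a\ne b$. By (4), some $S$ with $Sp_0=e_a$ satisfies

$$h(p)\,\{p_b(Sp)_a-p_a(Sp)_b\}=p_ap_b\,c^\top p.$$

The quadratic form in braces is nonzero at $p_0$, so $c\ne0$. Extend $h$ to the positive orthant as a homogeneous function of degree one. Both sides have degree three, so the identity extends too.

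Consequently $h=H_1/H_2$ for coprime homogeneous polynomials with $\deg H_1=\deg H_2+1$. For every pair, $H_1$ divides $p_ap_b\,c^\top p$, where $c$ depends on the pair. In particular $\deg H_1\le3$.

If $\deg H_1=3$, every variable divides $H_1$, so $m\le3$. If $\deg H_1=2$, at least one variable from every pair divides $H_1$. Then at least $m-1$ variables do, and again $m\le3$. Therefore $\deg H_1=1$ and $h=\omega^\top p$. Positivity of $h$ gives $\omega\ge0$ and $\omega\ne0$. ∎

**Proof of Theorem 3(b).** Comparability follows from $F_a-F_b=h(u_a-u_b)$. Let $\chi=e_a-\mathbf 1/m$, which has no zero entry. The weights of $F_a$ are $w_j=h\chi_j/p_j$, and they are bounded because $h\le p_j$.

For $v\perp\mathbf 1$, the matrix $S=\operatorname{diag}(v_j/\chi_j)$ gives $w^\top Sp=0$, and these vectors $Sp$ fill $w^\perp$. The matrix whose $j$th row is $\mathbf 1^\top/\chi_j$ gives $w^\top Sp=h\sum_j1/p_j=1$. Thus (4) holds for each $F_a$.

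For $m=2$, the difference $F_1-F_2$ equals $2F_1$. For $m=3$, it has weights $w=(h/p_1,-h/p_2,0)^\top$. Choose three matrices for which $Sp$ equals

$$(p_1,p_2,0)^\top,\qquad(p_1+p_3,-p_3,0)^\top,\qquad(0,0,1)^\top.$$

The inner products with $w$ are $0$, $p_3$ and $0$. The three vectors have determinant $-(p_1p_2+p_1p_3+p_2p_3)\ne0$, so (4) holds. The other pairs follow by symmetry. For $m\ge4$, part (a) rules out doubly robust differences because $h$ is not linear. ∎

## Appendix D: The Credibility Metric

**The outcome nuisance.** The sum $\sum_b(f_b-G)=\sum_b(\nu_b-\pi_bG)/(\pi_b+t)$ is proportional to $r(\pi)^\top\nu-G\,r(\pi)^\top\pi=0$. Hence $\bar f=G$, and the definition of $f$ becomes

$$\nu_b-\pi_bf_b=t(f_b-\bar f). \tag{11}$$

These are the first-order conditions for (6) given $X$. That conditional objective is strictly convex, because $\sum_b\pi_b\eta_b^2+t\sum_b(\eta_b-\bar\eta)^2$ vanishes only at $\eta=0$. So $f$ is its unique minimizer.

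**Proof of Theorem 4.** Write $\eta=f-f'$ and $r'=r(\pi')$. By (11), the bracket in $\varphi$ has conditional mean

$$\sum_br'_b\{\pi_b\eta_b+t(\eta_b-\bar\eta)\}=\sum_br'_b(\pi'_b+t)(\eta_b-\bar\eta)+\bar\eta\sum_br'_b\pi'_b+\sum_br'_b(\pi_b-\pi'_b)\eta_b.$$

The first term on the right is zero, because $r'_b(\pi'_b+t)$ does not depend on $b$. The second equals $\bar\eta$. Therefore

$$\mathsf E[\varphi(Z;\pi',f')\mid X]-\pi_a\bar f=(\pi'_a-\pi_a)\bar\eta-\pi'_a\sum_br'_b(\pi'_b-\pi_b)\eta_b.$$

Taking expectations proves (7). By the Cauchy–Schwarz inequality, its right side is at most $(2+1/t)\|\pi'-\pi\|\,\|f'-f\|$ in absolute value.

For the influence function, let $N=\mathsf P(a)\psi_a^t$ and $\varphi_0=\varphi(\cdot\,;\pi,f)$. Consider a path $d\mathsf P_\epsilon=(1+\epsilon\tau)\,d\mathsf P$, with $\tau$ bounded and of mean zero. Along it, $\pi$ and $\nu$ change by $O(\epsilon)$ uniformly in $X$. So does $f$, which is a Lipschitz function of them. Applying (7) under $\mathsf P_\epsilon$, with the nuisances of $\mathsf P$ as working functions, gives

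$$N(\mathsf P_\epsilon)=N(\mathsf P)+\epsilon\,\mathsf E[\varphi_0\tau]+O(\epsilon^2).$$

Such scores are dense in $L_2^0(\mathsf P)$, so $\varphi_0-N$ is the efficient influence function of $N$. The quotient rule gives $\mathsf D$.

Finally, $\varphi$ is bounded and Lipschitz in its working values, with constants depending only on $m$ and $t$. Fix a fold, with empirical measure $\mathsf P_n'$ and fitted function $\hat\varphi$. Then

$$\mathsf P_n'\hat\varphi-N=(\mathsf P_n'-\mathsf P)\varphi_0+(\mathsf P_n'-\mathsf P)(\hat\varphi-\varphi_0)+(\mathsf P\hat\varphi-N).$$

Condition on the training data. Chebyshev's inequality shows that the middle term is always $O_{\mathsf P}(n^{-1/2})$, and is $o_{\mathsf P}(n^{-1/2})$ when both nuisances are consistent. By (7), the last term is $o_{\mathsf P}(1)$ when either nuisance is consistent, and is $o_{\mathsf P}(n^{-1/2})$ under the product condition.

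Average over folds and divide by the sample proportion of attempts taken by player $a$. This gives consistency under the first set of conditions. Under the second it gives

$$\hat\psi_a^t-\psi_a^t=\frac1n\sum_{i=1}^n\mathsf D(Z_i)+o_{\mathsf P}(n^{-1/2}),$$

and the central limit theorem completes the proof. ∎
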